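# Free Dijkstra Monads Are Duals of Comonads

Claude

*Autonomous unpublished manuscript*

## Abstract

The metalanguage DM of Ahman et al. turns the definition of a monad into a monad of weakest preconditions by a CPS translation. We ask which monads can come out, and answer at all type orders, in set-theoretic semantics. If a DM definition satisfies the monad laws over an abstract base monad, its translation is isomorphic to $G(X\to\mathsf{Prop})\to\mathsf{Prop}$ for a λ-definable comonad $G$, unique up to isomorphism. Over finite base types, the empty and unit types included, the comonads that occur are exactly the finite definable ones.

Both facts follow from a duality between monads and comonads that are λ-definable over an abstract answer type. As a consequence, the lift from the base monad is always a monad morphism, without the linearity condition assumed by Maillard et al. Moreover, the free Dijkstra monads of order at most two are the weakest-precondition monads of dependently typed update monads, and this fails at order three.

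## 1. Introduction

Ahman et al. (2017) derive the weakest-precondition (WP) calculus of an effect from the definition of the effect. A monad is written in a language, DM, over an abstract base monad $\tau$. The *$\star$-translation* then replaces $\tau$ by the continuation monad into propositions. Writing $R$ for the type of propositions, their first example, state, and their last, continuations, come out as follows:

```
st*   X = S → (X × S → R) → R
cont* X = (X → (ans → R) → R) → (ans → R) → R
```

The second looks like a new kind of object, since it takes predicate transformers as arguments. Yet up to currying and argument order it is the first, with `S = ans → R`, and the returns and binds agree too. How much variety, then, is there among free Dijkstra monads?

DM allows types of any order. A bind may run its arguments repeatedly or pass them to callbacks, and the result type $X$ may occur anywhere in the monad's type. We show that the monad laws leave only one construction. For a comonad $G$ with counit $\varepsilon$ and coextension $(-)^\sharp$, define its *dual* by

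$$G^\circ X = G(R^X)\to R,\qquad \mathsf{ret}\,x=\lambda v.\,\varepsilon\,v\,x,\qquad m\gg f=m\circ(\lambda v.\lambda x.\,f\,x\,v)^\sharp .$$

It is known that $G^\circ$ is a monad (Kmett 2011). We prove that every free Dijkstra monad has this form. The argument has three steps.

**Bind is linear.** In the normal form of $m\gg f$, the variable $m$ occurs once per component, at the head. Hence bind is precomposition with a map that depends on $f$ alone.

**Definable functors are rigid.** A definable functorial action of predicate transformers on a family of types must be the evident action on a single positive type expression. This produces the functor $G$.

**The operations descend.** Return and bind never inspect a postcondition. They are instances of terms that treat $R^X$ as an abstract type, and these terms make $G$ a comonad.

**Assumptions.** Data types are interpreted as sets. The monad laws must hold with $\tau$ read as any continuation monad. This is so whenever the laws are derivable for abstract $\tau$, which is the hypothesis of Ahman et al.'s equality-preservation theorem. Like DM, our setting has no recursion at computation types.

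### 1.1 Summary of Contributions

1. A dual equivalence between definable comonads and definable monads over an abstract answer type (Theorem 6). It assumes no parametricity in the result type $X$.
2. A description of every free Dijkstra monad as the dual of a comonad, with an exact converse over finite base types (Theorem 8).
3. A proof that every DM monad has a lawful lift from every base monad on sets (Theorem 10).
4. Explicit descriptions by small categories at orders one and two (Theorem 11), and a counterexample at order three (§2.3).

The longer proofs are in Appendix A.

## 2. Illustrative Examples

**Notation.** We write $H\to\tau A$ for DM's $\tau$-arrows, and $2=\{0,1\}$. The letters $K$ and $L$ stand for types of postconditions, such as $R^X$. A pair of computations, regarded as a function on $2$, is written $[n_0,n_1]$.

### 2.1 State and Exceptions

The WP monad for state is the dual of the store comonad $G(K)=S\times K^S$. An element of $G(R^X)$ is everything a WP needs to produce a proposition: an initial state, and a postcondition for each final state.

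For exceptions, $1\to\tau(X+E)$, the comonad is $G(K)=R^E\times K$. The extra component is the exceptional postcondition, so $G$ may itself mention $R$.

### 2.2 Continuations and Selection

Let $D=R^B$. The continuation monad $(X\to\tau B)\to\tau B$ gives the store comonad $D\times K^D$, as observed in §1.

The selection monad $(X\to\tau B)\to\tau X$, after Escardó and Oliva (2010), gives $K^D\times K\cong K^{D+1}$. The coextension is $f^\sharp(v)=\lambda p.\,f(\lambda q.\,v(p;q))$, for the monoid $D+1$ with $d;d'=d'$ and an adjoined unit. The WPs of selection are thus those of a writer monad that records the last value written.

### 2.3 A Third-Order Effect

Consider $TX=((1\to\tau X)\to\tau B)\to\tau X$, with the following operations in direct style:

```
return x q = x
bind m f q = let x = m (fun t -> q (fun () -> let x = t () in f x q)) in f x q
```

Its translation is the dual of $G(K)=F(K)\times K$, where $F(K)=(K\to R)\to R^B\to R$ and

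$$\varepsilon(q,\kappa)=\kappa,\qquad f^\sharp(q,\kappa)=\bigl(F(f(q,-))\,q,\ f(q,\kappa)\bigr).$$

The counit laws are immediate. With $q'=F(g(q,-))\,q$, both $f^\sharp\circ g^\sharp$ and $(f\circ g^\sharp)^\sharp$ send $(q,\kappa)$ to $(F(f(q',-))\,q',\,f(q',g(q,\kappa)))$.

This example is unlike the previous ones. For $R=B=2$ and infinite $X$, the set $G^\circ X$ has cardinality $\beth_4(|X|)$. The dual of a polynomial comonad $\sum_c K^{P_c}$ has cardinality at most $\beth_2(|X|)$ for all large $X$.

### 2.4 Why the Base Monad Must Be Abstract

The type $1\to\tau(X\times X)$ carries a monad when $\tau$ is the identity, namely the reader monad on $2$. Its return duplicates $x$. Its bind runs $f$ on both components and keeps the diagonal.

The translation violates the left unit law. If $f\,x$ is specified to return $(0,0)$ or $(1,1)$, the WP derived for $\mathsf{ret}\,x\gg f$ also allows $(0,1)$. We show in §5.3 that no other return and bind repair this. The distinction matters because the prototype of Ahman et al. checks the laws with $\tau$ read as the identity.

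## 3. Definable Functionals

We work with normal forms of the simply typed λ-calculus with set-indexed products. All data, including sums and results of type $X$, will be absorbed into the index sets.

### 3.1 Syntax

Fix some *atoms*, among them $R$. A *type* is a formal product

$$N=\prod_{i\in |N|}(N_i\to o_i),$$

where $|N|$ is a set of *indices*, each $N_i$ is a type and each $o_i$ is an atom. The empty product $1$ has depth $0$. Any other type has depth one more than the supremum of the depths of its $N_i$. We admit only types of finite depth.

An atom $o$ is identified with $1\to o$. Types are closed under arrows, by currying, and under products of families of bounded depth. A *relabelling* is an isomorphism of types that renames indices at every level.

In a finite context of variables, *terms* $e$ and *commands* $d$ are the well-founded trees given by

$$e::=(\lambda k{:}N_i.\ d_i)_{i\in|N|}\qquad\qquad d::=w_i(e).$$

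A term of type $N$ has a command $d_i$ of sort $o_i$ for each index $i$. If the variable $w$ has type $M$ and $e$ has type $M_i$, then $w_i(e)$ is a command whose sort is the $i$th atom of $M$. Its *head* is $w_i$, or simply $w$.

Assigning sets to the atoms gives types and trees their usual denotations. A family of functions, one for each assignment, is *definable* if some tree denotes it. Equations between definable families are understood to hold under all assignments.

### 3.2 Metatheory

**Lemma 1 (Normal forms).**

(a) Variables are definable. Definability is preserved by tupling, projection, abstraction, application and substitution. Substituting for $w$ changes no node that has no $w$ at or above it.

(b) Two trees are equal if their denotations agree under all assignments of nonempty sets.

The proof is in §A.1. We may therefore speak of the head of a definable command, and *compare heads* on the two sides of an equation. We may also *cancel* a variable: $w_i(e)=w_j(e')$ implies $i=j$ and $e=e'$, even if $w$ occurs in $e$ and $e'$.

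**Lemma 2 (Sequentiality and contraction).** Let $e(v,w)$ be definable.

(a) If $e(v,w_0)=e_0=e(v_0,w)$ for closed definable $v_0,w_0,e_0$, then $e(v,w)=e_0$.

(b) If $v$, $w$ and $e$ have the same type and $e(v,v)=v$, then each component $e(v,w)_i$ is $v_i$ or $w_i$.

*Proof.* (a) Suppose $v$ or $w$ occurs in the tree of $e$, and take an occurrence with no other above it. It survives substitution for the other variable, so it occurs in the tree of $e_0$. This is impossible. Hence $e$ is closed and equals $e_0$.

(b) The tree of $e(v,v)$ is that of $e$ with $w$ renamed to $v$. In each component of the tree of $v$, the variable $v$ occurs only at the head. ∎

We also use formal sums $V=\sum_s V_s$ of types of bounded depth, reading $V\to o$ as the type $\prod_s(V_s\to o)$. A *definable map* $V\to V'$ consists of a function $\sigma$ on summands and definable functions $V_s\to V'_{\sigma s}$. The latter may depend on further variables, but $\sigma$ may not. A term $V\to R$ all of whose components have the free variable $m$ as head is $m\circ\phi$ for a unique definable map $\phi$.

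### 3.3 Definable Monads and Comonads

Fix any set $\mathcal U$ of sets with $2\in\mathcal U$, for example a universe. The letters $X,Y,Z$ range over $\mathcal U$.

A *definable monad* consists of:

- types $TX$ over the single atom $R$, with a common bound on their depths;
- closed definable terms $\mathsf{ret}\,x:TX$, for $x\in X$;
- terms $m\gg f:TY$, definable in $m:TX$ and $f:(TY)^X$.

These must satisfy the three monad laws. No other relation is assumed between the data at different sets. A *morphism* is a family of definable functions $TX\to T'X$ preserving return and bind. We write $TX=V_X\to R$, where $V_X=\sum_{s\in|TX|}V_{X,s}$, and we abbreviate $\lambda x.\,f\,x\gg g$ to $f\gg g$.

A type over the atoms $R,K$ is *positive* if all its $N_i$ are negative. It is *negative* if all its $N_i$ are positive and all its $o_i$ are $R$. A function $h:K\to L$ acts covariantly on positive types and contravariantly on negative ones, by

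$$P(h)(n)_i=h_{o_i}\circ n_i\circ P_i(h),\qquad h_K=h,\quad h_R=\mathrm{id}.$$

A *definable comonad* is a sum $G(K)=\sum_{s\in S}G_s(K)$ of positive types. It comes with a definable $\varepsilon:G(K)\to K$, and with a map $f^\sharp:G(K)\to G(L)$ definable in $f:G(K)\to L$, such that

$$\varepsilon^\sharp=\mathrm{id},\qquad \varepsilon\circ f^\sharp=f,\qquad f^\sharp\circ g^\sharp=(f\circ g^\sharp)^\sharp, \tag{C}$$

$$(h\circ\varepsilon)^\sharp=G(h). \tag{F}$$

For each set $R$ this is a comonad on sets. It is *finite* if $S$ and all index sets in the $G_s$ are finite. A *morphism* $\omega:G'\to G$ is a definable map $G'(K)\to G(K)$ with $\varepsilon\circ\omega=\varepsilon'$ and $f^\sharp\circ\omega=\omega\circ(f\circ\omega)^\sharp$.

A family $f:X\to G^\circ Y$ transposes to a function $G(R^Y)\to R^X$. Under this transposition the monad laws for $G^\circ$ are the instances of (C). Likewise $\omega^\circ(m)=m\circ\omega$ is a monad morphism $G^\circ\to G'^\circ$. So $(-)^\circ$ is a contravariant functor.

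## 4. Comonads for Free

### 4.1 Bind Is Linear

**Theorem 3 (Linearity).** In every definable monad, $m\gg f=m\circ f^\sharp$ for a unique definable map $f^\sharp:V_Y\to V_X$ that depends on $f$ alone.

*Proof.* **Step 1: the head is $m$.** Fix $Z$ and an index $s$ of $TZ$. For $m:TX$ and $f:(TZ)^X$, the head of $(m\gg f)_s(k)$ is $m$, $f$ or $k$. Say accordingly that $X$ is of the first, second or third kind. Comparing heads in $(m\gg f)\gg g=m\gg(f\gg g)$ gives two facts.

- If some $Y$ is not of the first kind, then no $X$ is, since the left side has head $g$ or $k$.
- If some $Y$ is of the second kind, then no $X$ is of the third, since the left side has head $g$.

Suppose some set is not of the first kind. The right unit law shows that $Z$ is not of the third kind. So $Z$ is of the second kind, and then so is $2$. For $X=2$ the head is thus a component of $f(x)$, for a fixed $x\in2$. Let $\pi$ swap $0$ and $1$. The two sides of

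$$(m\gg(\mathsf{ret}\circ\pi))\gg f=m\gg(f\circ\pi)$$

have their heads in $f(x)$ and $f(\pi x)$ respectively, a contradiction.

Therefore $m\gg f=m\circ\phi(m,f)$. Cancelling $m$ in the right unit and associativity laws, and restating the left unit law, we obtain

$$\phi(m,\mathsf{ret})=\mathrm{id}, \tag{1}$$

$$\phi(m,f)\circ\phi(m\gg f,g)=\phi(m,f\gg g), \tag{2}$$

$$\mathsf{ret}\,x\circ\phi(\mathsf{ret}\,x,f)=f\,x. \tag{3}$$

**Step 2: there is no other $m$.** For $n_0,n_1:TY$ define

$$n_0\lhd n_1=\mathsf{ret}\,0\circ\phi(\mathsf{ret}\,1,[n_0,n_1]).$$

Informally, this runs $\mathsf{ret}\,0$ at the head of bind and $\mathsf{ret}\,1$ at every other occurrence of $m$. Equation (2), with $m=\mathsf{ret}\,1$ and $f=[n_0,n_1]$, yields

$$(n_0\lhd n_1)\circ\phi(n_1,g)=(n_0\gg g)\lhd(n_1\gg g). \tag{4}$$

For $m,n:T2$, let $e(m,n)=\mathsf{ret}\,0\circ\phi(m,[\mathsf{ret}\,0,n])$. By (1), $e(m,\mathsf{ret}\,1)=\mathsf{ret}\,0$. By (3), $e(\mathsf{ret}\,0,n)=\mathsf{ret}\,0$. Lemma 2(a) makes $e$ constant. In particular, $\mathsf{ret}\,0\lhd n=\mathsf{ret}\,0$ in $T2$.

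Now take $n_0=n_1=\mathsf{ret}\,0:T2$ and $g=[n,n]$ in (4), where $n:TZ$. By (3) we get $n=n\lhd n$. By Lemma 2(b), each component of $\lhd$ is a projection.

At $T2$ each is the first projection, because $\mathsf{ret}\,0\lhd n$ does not depend on $n$. So when $n_0,n_1:T2$, the left side of (4) has head $n_0$. Since $n_1\gg g$ has head $n_1$, it follows that $\lhd$ is the first projection at every $TZ$.

Equation (4) now reads $n_0\circ\phi(n_1,g)=n_0\gg g$. The right side does not contain $n_1$, so neither does the tree of $\phi(n_1,g)$. Uniqueness is cancellation. ∎

The two-element set is needed. For $\mathcal U=\{1\}$, the type $R\to R$ with $m\gg n=n\circ m$ satisfies the laws and is not linear in $m$.

### 4.2 Definable Functors Are Rigid

**Lemma 4 (Rigidity).** Let $N_X$, for $X\in\mathcal U$, be types over $R$ of depth at most $\ell$. Let $F(t):N_Y\to N_X$ be definable in $t:R^Y\to R^X$, with $F(\mathrm{id})=\mathrm{id}$ and $F(t\circ u)=F(t)\circ F(u)$. Then there are a positive type $P(K)$ of depth at most $\ell$ and relabellings $N_X\cong P(R^X)$ under which $F(t)=P(t)$.

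The proof is in §A.2. In particular, an index at any level either carries no value of $X$, or carries exactly one and occurs positively. For state, the indices of $V_{X,s}=R^{X\times S}$ each carry one value, and $P(K)=K^S$.

### 4.3 Descent to Abstract Postconditions

Let $Z$ be nonempty and $K\ne R$ an atom. Instantiating $K$ by $R^Z$ replaces each index $i$ with atom $K$ by the indices $(i,z)$, for $z\in Z$. On trees, it replaces a command $w_i(e)$ of sort $K$ by the family $(w_{(i,z)}(e))_z$, recursively.

This operation is injective. By Lemma 1(b), *an equation between definable terms holds as soon as it holds at $K=R^Z$.*

For a variable $h:R^Z\to R^Z$, define endomaps $N^+$ and $N^-$ of the instance of a type $N$ by

$$N^+(n)_i=h_{o_i}\circ n_i\circ N_i^-,\qquad N^-(n)_i=n_i\circ N_i^+ .$$

Here $h_K=h$, and $h_o=\mathrm{id}$ for the other atoms. These maps apply $h$ at the positive and the negative occurrences of $K$, respectively. They extend to contexts componentwise.

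**Lemma 5 (Descent).** Let $e$ be a definable function from the instance of $\Gamma$ to the instance of $N$. If $N^+\circ e\circ\Gamma^-=N^-\circ e\circ\Gamma^+$, then $e$ is the instance of a unique definable function $\Gamma\to N$.

The proof is in §A.3.

### 4.4 The Duality

**Theorem 6 (Duality).** The functor $G\mapsto G^\circ$ is a dual equivalence from definable comonads to definable monads. In particular, every definable monad is isomorphic, by relabellings, to the dual of a definable comonad, which is unique up to isomorphism.

*Proof.* We show essential surjectivity here. Fullness and faithfulness are proved in §A.4.

Let $T$ be a definable monad. Transpose each $f:(TY)^X$ to a function $V_Y\to R^X$, and let $\varepsilon_X:V_X\to R^X$ be the transpose of $\mathsf{ret}$. By Theorem 3 and cancellation, the monad laws become the equations (C).

**The functor.** For $t:R^Y\to R^X$, put $V(t)=(t\circ\varepsilon_Y)^\sharp$. By (C), $V$ preserves identities and composition.

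The action of $f^\sharp$ on summands does not depend on $f$. So these actions form a family of functions $|TY|\to|TX|$ that is closed under composition and is the identity when $X=Y$. They therefore identify all the sets $|TX|$ with one set $S$, in such a way that every $f^\sharp$ preserves summands.

Apply Lemma 4 to each summand. After relabelling, $V_X=G(R^X)$ and $V(t)=G(t)$, for a sum $G$ of positive types. Thus (C) and (F) hold on the sets $R^X$. They imply

$$t\circ\varepsilon=\varepsilon\circ G(t),\qquad G(t)\circ f^\sharp=(t\circ f)^\sharp,\qquad f^\sharp\circ G(t)=(f\circ G(t))^\sharp. \tag{5}$$

**The operations.** Fix a nonempty $Z\in\mathcal U$, and consider $\varepsilon$ and $(-)^\sharp$ at $K=L=R^Z$, one summand at a time.

The first equation of (5) is the hypothesis of Lemma 5 for $\varepsilon$. The second is its hypothesis for $(f,v)\mapsto f^\sharp v$ with respect to $L$, so we may make $L$ abstract. The third equation then holds for abstract $L$, since it holds at $L=R^Z$. It is the hypothesis of Lemma 5 with respect to $K$.

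We obtain definable operations for abstract $K$ and $L$. They satisfy (C) and (F), because their instances at $R^Z$ do. Call this comonad $G^Z$.

**Agreement.** Given $X$ and $Y$, let $Z$ have the largest cardinality among $X$, $Y$ and $2$. Fix a nonempty set $R$. For $W\in\{X,Y,2\}$, choose functions $i_W:R^W\to R^Z$ and $p_W:R^Z\to R^W$ with $p_W\circ i_W=\mathrm{id}$.

The equations (5) hold both for $T$ and for $G^Z$. In both, for $f:G(R^{W'})\to R^W$, they give

$$\varepsilon_W=p_W\circ\varepsilon_Z\circ G(i_W),\qquad f^\sharp=G(p_W)\circ\bigl(i_W\circ f\circ G(p_{W'})\bigr)^\sharp\circ G(i_{W'}).$$

So $T$ and $(G^Z)^\circ$ agree on $X$, $Y$ and $2$. Agreement on $2$ gives $G^Z=G^2$. Since $X$ and $Y$ were arbitrary, $T=(G^2)^\circ$. ∎

The comonad is recovered from $T2$ and its operations. Hence enlarging $\mathcal U$ does not change it.

## 5. Back to DM

The types of DM are

$$A::=X\mid b\mid A\to A\mid A+A\mid A\times A,\qquad C::=H\to\tau A\mid H\to C\mid C\times C,$$

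where $H$ is an $A$ type or a $C$ type. Its terms are those of the simply typed λ-calculus at these types, with first-order constants and the return and bind of $\tau$.

We interpret base types and type variables as sets, constants as functions, and $\tau$ as a monad on sets. Let $\mathrm{Cont}_R$ be the monad $B\mapsto(R^B\to R)$. The $\star$-translation is the interpretation at $\tau=\mathrm{Cont}_R$, with $R$ the set of propositions.

A *DM monad* is a $C$ type $TX$ with closed terms for return and bind that satisfy the monad laws at every $\mathrm{Cont}_R$. Any type variables other than the result types are given fixed values.

### 5.1 The Image of the $\star$-Translation

**Lemma 7 (DM terms are definable).** At $\tau=\mathrm{Cont}_R$, every $C$ type denotes, up to currying, a type over $R$. Its depth is bounded independently of the values of type variables. Given values for its $A$-typed variables, a term of a $C$ type, or a $\tau$-computation, is definable in its $C$-typed variables.

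*Proof.* The first two claims follow by induction on types, reading $A\to C$ as a product indexed by $A$.

Every subterm of an effect-free term of an $A$ type is again such a term. This is because DM has neither mixed pairs nor functions from $C$ types to $A$ types. Such a term thus denotes a value that does not depend on $R$ or on the $C$-typed variables.

Now argue by induction on the remaining terms. Abstraction over data is tupling, application to data is projection, and case analysis selects a branch. Return is $\lambda p.\,p_a$ and bind is $\lambda p.\,e_1((e_2[a]\,p)_a)$. These cases and the others are covered by Lemma 1(a). ∎

**Theorem 8 (Free Dijkstra monads).**

1. The $\star$-translation of any DM monad is isomorphic to $G^\circ$, for a definable comonad $G$ that is unique up to isomorphism.
2. Suppose that base types and the fixed type variables denote finite sets, and that there are base types $0$ and $1$. Then the comonads that arise are, up to isomorphism, exactly the finite ones.

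*Proof.* Part 1 follows from Lemma 7 and Theorem 6. Under the assumptions of part 2, all index sets in $T2$ are finite, so $G$ is finite.

Conversely, let $G$ be finite. The DM type $\rho=1\to\tau 0$ translates to a type isomorphic to $R$. Form DM types from the $G_s$ by putting $\rho$ for $R$, $X\to\rho$ for $K$, and $0\to\tau0$ for the empty product. The last of these denotes a singleton and has a closed inhabitant.

The trees of $\varepsilon$ and $(-)^\sharp$ are well-founded and finitely branching. They are therefore finite, and can be read as DM terms. The formulas for $G^\circ$ now define a DM monad whose translation is isomorphic to $G^\circ$. ∎

By fullness, a DM-defined morphism between two effects likewise corresponds to a comonad morphism in the opposite direction.

### 5.2 Lifts for Free

Theorem 8 concerns continuation monads. The next lemma, proved in §A.5, carries equations over to other base monads.

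**Lemma 9 (Transfer).** If two closed DM terms of a $C$ type are equal at every $\mathrm{Cont}_R$, then they are equal at every monad $\tau$ on sets.

For $t:\tau Z$ and $e$ of a $C$ type, define $\mathsf{let}\ z\Leftarrow t\ \mathsf{in}\ e$ by pushing the bind of $\tau$ through the pairs and abstractions of the η-expansion of $e$. Put $\mathsf{lift}\,t=\mathsf{let}\ x\Leftarrow t\ \mathsf{in}\ \mathsf{ret}\,x$.

**Theorem 10 (Lifts).** For every DM monad $T$ and every monad $\tau$ on sets, the interpretation $T_\tau$ is a monad, and

$$(\mathsf{let}\ z\Leftarrow t\ \mathsf{in}\ m\,z)\gg f=\mathsf{let}\ z\Leftarrow t\ \mathsf{in}\ (m\,z\gg f).$$

Consequently $\mathsf{lift}:\tau\to T_\tau$ is a monad morphism.

*Proof.* At $\mathrm{Cont}_R$, Theorem 3 shows that both sides equal $\lambda v.\,t(\lambda z.\,m\,z\,(f^\sharp v))$. After thunking $t$ and abstracting the variables, Lemma 9 transfers this equation and the monad laws to $\tau$.

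Lift preserves return by the unit law of $\tau$. The equation gives $\mathsf{lift}\,t\gg(\mathsf{lift}\circ u)=\mathsf{let}\ x\Leftarrow t\ \mathsf{in}\ \mathsf{lift}(u\,x)$. By the associativity of $\tau$, this is the lift of $t\gg u$. ∎

At the level of WPs, precomposition preserves every pointwise operation. So bind commutes, in its first argument, with arbitrary conjunctions and disjunctions, with assertions and with assumptions.

Lemmas 7 and 9 use two facts about DM. Data does not depend on $\tau$, and computation types are built from types $\tau A$ by products and arrows, to bounded depth. Their proofs apply unchanged if we add $\tau$-free data types or dependent products over data. Theorems 8(1) and 10 therefore also cover set-theoretic models of the language SM of Maillard et al. (2019).

### 5.3 Orders One and Two

The *order* of a $C$ type is one more than the largest order of a $C$-typed argument in it, and is $1$ if there is none. Continuations have order two, and the other monads considered by Ahman et al. have order one. By induction on types, the depth in Lemma 7 is at most the order plus one.

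We use the following result (Ahman, Chapman and Uustalu 2014; Ahman and Uustalu 2016). Comonad structures on a functor $\sum_{c}K^{P_c}$ correspond to small categories with objects $c$ in which $P_c$ is the set of arrows out of $c$. The operations are

$$\varepsilon(c,\kappa)=\kappa(1_c),\qquad f^\sharp(c,\kappa)=\bigl(c,\ \lambda p.\,f(\mathrm{cod}\,p,\ \lambda q.\,\kappa(p;q))\bigr).$$

The dual of this comonad is $\prod_c\mathrm{Cont}_R(P_c\times X)$. It is the WP monad of the *dependently typed update monad* $\prod_c(P_c\times X)$, whose bind composes arrows (Ahman and Uustalu 2013).

**Theorem 11 (Low orders).** Let $T$ be a DM monad.

1. If $T$ has order at most two, its $\star$-translation is isomorphic to the WP monad of a dependently typed update monad. The category may depend on $R$. This fails at order three.
2. If $T$ has order one, there are a small category, with objects $s$ and arrows $P_s$ out of $s$, and a presheaf $E$ on it, such that for every monad $\tau$ on sets,
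$$T_\tau X\cong\prod_s\tau(E_s+P_s\times X).$$
Return gives $(1_s,x)$. Bind propagates an exception of $m$. After a result $(p,x)$, it runs $f\,x$ at $\mathrm{cod}\,p$, and turns an exception $d$ into $p\cdot d$ and a result $(q,y)$ into $(p;q,\,y)$.

*Proof.* (1) Each $G_s$ has depth at most two. Its argument types are negative and of depth at most one, so they do not mention $K$. For a fixed $R$, the functor $G$ is therefore polynomial, and the cited result applies. The counterexample is §2.3.

(2) Here $G_s(K)=R^{E_s}\times K^{P_s}$. The sorts determine the possible trees. We must have $\varepsilon_s(e,\kappa)=\kappa(1_s)$ for some $1_s\in P_s$. The first part of $f^\sharp(e,\kappa)$ is a reindexing of $e$, which is trivial because $\varepsilon^\sharp=\mathrm{id}$. Its second part has head $f$ in every component, so

$$f^\sharp(e,\kappa)=\bigl(e,\ \lambda p.\,f_{\mathrm{cod}\,p}(\lambda d.\,e(p\cdot d),\ \lambda q.\,\kappa(p;q))\bigr)$$

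for some functions $\mathrm{cod}$, $(\cdot)$ and $(;)$. Comparing trees, the three equations (C) say respectively:

- $p;1=p$;
- $\mathrm{cod}\,1_s=s$, $\ 1;q=q$ and $1\cdot d=d$;
- $\mathrm{cod}(p;q)=\mathrm{cod}\,q$, $\ (p;q);r=p;(q;r)$ and $(p;q)\cdot d=p\cdot(q\cdot d)$.

This proves the claim at $\mathrm{Cont}_R$. The relabelling consists of bijections between sets of data, so it makes sense for every $\tau$. The injective monad morphism $\iota$ of §A.5, applied componentwise, commutes with the operations on both sides. The claim for $\tau$ follows. ∎

For the type in §2.4, part 2 would give $X\times X\cong E+P\times X$ for all $X$. The cases $|X|=0,1,2$ are incompatible, so that type carries no DM monad.

## 6. Related Work

**Dijkstra monads.** Ahman et al. (2017) prove that the $\star$-translation preserves equations and yields monotone, conjunctive WPs. The closest later work is by Maillard et al. (2019), who obtain monad transformers from SM monads under two side conditions, linearity and covariance. Theorem 10 shows that, on sets, the lawful lift needs neither. We make no claim about functoriality in $\tau$, which is what their covariance condition supplies. Kura (2023) relates CPS and WPs for higher-order programs, and Pribisova et al. (2026) organize particular WP and strongest-postcondition monads. Neither addresses which monads the translation can produce.

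**Monads from comonads.** Kmett (2011) obtains monads and monad transformers by placing a comonad between two negations. Katsumata, Rivas and Uustalu (2020) study duals of comonads through interaction laws, and Garner (2020) analyses the resulting adjunction for accessible monads. Those duals quantify over an extra type, whereas ours keep $R$ fixed and let $G$ mention it. The passage from comonads to monads is theirs. Our contribution is that it reaches every definable monad and every definable morphism.

The reading of continuations as state in §1 is in essence Filinski's (1994) storage of the metacontinuation in a cell. The example in §2.3 is modelled on Winitzki's rigid monads.

**Definability.** Infinite terms go back to Tait (1965). The proof of Lemma 1(b) adapts Berger and Schwichtenberg (1991), and that of Lemma 9 uses Friedman's (1975) partial surjections. Lemma 2(a) is an elementary form of Berry's (1978) sequentiality. Lemma 4 is in the spirit of Dezani-Ciancaglini's (1976) description of invertible terms. Lemma 5 is a converse, for terms already definable at one instance, to the dinaturality theorem of Girard, Scedrov and Scott (1992).

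## 7. Taking Stock

A lawful DM definition determines a comonad of generalized postconditions, and that comonad determines the definition's WP calculus. Up to order two the comonad is a small category. Beyond that order, non-polynomial comonads occur.

Our proofs are external and set-theoretic, and we have not reproduced them inside F$^\star$. They use the monad laws at all answer types, and say nothing about definitions that are lawful only for two-valued propositions. They also rely on finite depth. Recursive types with $\tau$ inside them, as in resumptions, would need a different argument.

## A. Appendix

### A.1 Proof of Lemma 1

(a) A variable $w$ is defined by $\eta(w)=(\lambda k.\,w_i(\eta(k)))_i$, by induction on depth.

We define substitution of $e=(\lambda k.\,d_i)_i$ for $w$ by induction on the depth of the type of $w$, and then on the tree substituted into. It is homomorphic at nodes with other heads, and

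$$w_i(e')[e/w]=d_i\bigl[e'[e/w]/k\bigr].$$

The type of $k$ has smaller depth than that of $w$, so this is well defined. The same induction shows that it denotes composition.

A variable of a binary product type is interchangeable with two variables. Hence tupling, projection and abstraction only regroup components, and application is a substitution.

(b) It suffices to treat commands. Name each variable, free or bound, by its position in the context. Let $I$ be the set of all indices occurring hereditarily in the context. Let $D$ be the set of well-founded trees with labels in $\mathbb N\times I$ and children indexed by subsets of $I$. Interpret every atom as $D^{\mathbb N}$, which is nonempty.

By induction on depth, define an element $\uparrow^l_N$ of each type $N$ occurring hereditarily in the context:

$$(\uparrow^l_N)_i(a)(n)=\Bigl\langle l,\ i,\ \bigl(a_j(\uparrow^{n+1}_{N_{ij}})(n+1)\bigr)_{j\in|N_i|}\Bigr\rangle .$$

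Consider a command in a context of length $n$, and give its $l$th variable the value $\uparrow^l$. By induction on the command, its denotation applied to $n$ is the command itself. ∎

### A.2 Proof of Lemma 4

The induction alternates variance and accumulates parameters, so we prove a more general statement.

A *system* has a nonempty set of objects $a$, each with a set $X_a$ and a type $N_a$ over $R$. It also has parameter types $\Gamma_{ab}$ and definable terms $F_{ab}(t,\gamma,n)$, where $t:R^{X_b}\to R^{X_a}$ and $\gamma:\Gamma_{ab}$. We require

$$F_{aa}(\mathrm{id},\gamma,n)=n. \tag{U}$$

In a *covariant* system, $n:N_b$, the result has type $N_a$, and

$$F_{ac}(t\circ u,\gamma,n)=F_{ab}\bigl(t,\gamma',F_{bc}(u,\gamma'',n)\bigr). \tag{Co}$$

In a *contravariant* system, $n:N_a$, the result has type $N_b$, and

$$F_{ac}(t\circ u,\gamma,n)=F_{bc}\bigl(u,\gamma'',F_{ab}(t,\gamma',n)\bigr). \tag{Contra}$$

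For each $a,b,c$, the terms $\gamma'$ and $\gamma''$ are definable in $t,u,\gamma$ and are *guarded* by $\gamma$. This means that each of their components either has head $\gamma$, or has the form $u_y((d_z)_z)$ where every $d_z$ has head $\gamma$.

**Claim.** If all $N_a$ have depth at most $\ell$, there are a type $P(K)$ of depth at most $\ell$ and relabellings $N_a\cong P(R^{X_a})$ under which $F_{ab}(t,\gamma,n)=P(t)(n)$. The type $P$ is positive in the covariant case and negative in the contravariant case.

Lemma 4 is the covariant case with $\Gamma_{ab}=1$. We prove the claim by induction on $\ell$, the case $\ell=0$ being trivial. Note that $(t\circ u)_x(\kappa)=t_x((u_y(\kappa))_y)$.

**1. Contravariant systems.** Fix $c$ and $j\in|N_c|$. We determine the head of $F_{bc}(u,\gamma,n)_j(k)$.

The left side of (Contra) never has head $u$. So the head of $F_{bc}$ is never its first argument. By (U), the head of $F_{cc}$ is then $n$.

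Take $a=c$ in (Contra), so that the left side has head $n$. If the head of $F_{bc}$ were $k$ or its parameter, the right side would have head $k$, $\gamma$ or $u$. Hence

$$F_{bc}(u,\gamma,n)_j(k)=n_{\sigma_{bc}j}\bigl(F^j_{bc}(u,(\gamma,n),k)\bigr).$$

Insert this in (U) and (Contra) and cancel $n$. We get $\sigma_{cc}=\mathrm{id}$ and $\sigma_{ac}=\sigma_{ab}\circ\sigma_{bc}$, so we may identify all the sets $|N_a|$. We also get (U) for $F^j$, and

$$F^j_{ac}(t\circ u,(\gamma,n),k)=F^j_{ab}\Bigl(t,(\gamma',n),F^j_{bc}\bigl(u,(\gamma'',F_{ab}(t,\gamma',n)),k\bigr)\Bigr).$$

Every component of $F_{ab}(t,\gamma',n)$ has head $n$, so the new parameters are guarded by $(\gamma,n)$. Thus $F^j$ is a covariant system of smaller depth. Induction gives a positive type $P_j$, and we take $P=\prod_j(P_j\to R)$.

**2. Covariant systems: heads.** Fix $a$ and $j\in|N_a|$. By (U), the head of $F_{aa}(t,\gamma,n)_j(k)$ is $t$ or $n$. The same is then true of the left side of (Co) when $c=a$. As in case 1, it follows that the head of $F_{ab}$ is neither $k$ nor its parameter.

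If that head is $t_x$ for one $b$, then (Co) shows that it is $t_x$ for all $b$. We then call $j$ *marked by $x$*. Otherwise the head is $n$ for all $b$, and we call $j$ *plain*.

**3. Plain indices.** Write

$$F_{ab}(t,\gamma,n)_j(k)=n_{\sigma_{ab}j}\bigl(F^j_{ab}(t,(\gamma,n),k)\bigr).$$

The left side of (Co) has head $n$, so $\sigma_{ab}j$ is plain. Cancelling $n$ gives $\sigma_{aa}=\mathrm{id}$ and $\sigma_{ac}=\sigma_{bc}\circ\sigma_{ab}$, which identifies the plain indices of all objects. It also gives (U) for $F^j$, and

$$F^j_{ac}(t\circ u,(\gamma,n),k)=F^j_{bc}\Bigl(u,(\gamma'',n),F^j_{ab}\bigl(t,(\gamma',F_{bc}(u,\gamma'',n)),k\bigr)\Bigr). \tag{6}$$

**4. Marked indices.** Let $j$ be marked by $x$, and write

$$F_{ab}(t,\gamma,n)_j(k)=t_x\bigl((d^{b,y}(t,\gamma,n,k))_{y\in X_b}\bigr).$$

Cancelling $t$ in (Co) gives, for each $y\in X_b$,

$$u_y\bigl((d^{c,z}(t\circ u,\gamma,n,k))_{z\in X_c}\bigr)=d^{b,y}\bigl(t,\gamma',F_{bc}(u,\gamma'',n),k\bigr). \tag{7}$$

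So the head of $d^{b,y}$ is $n$ or the parameter. By (U), $d^{a,x}(\mathrm{id},\gamma,n,k)=n_j(k)$. Hence the head of $d^{a,x}$ is $n_j$.

For general $(b,y)$, take $c=a$ in (7). The left side has head $u$, and its child $x$ has head $n$. Since $\gamma'$ is guarded, this is impossible if the head of $d^{b,y}$ is the parameter. Therefore

$$d^{b,y}(t,\gamma,n,k)=n_{j\cdot(b,y)}\bigl(F^j_{(a,x)(b,y)}(t,(\gamma,n),k)\bigr)$$

for some index $j\cdot(b,y)$ of $N_b$.

Comparing heads in (7) shows that $j\cdot(b,y)$ is marked by $y$. Cancelling $u$ and then $n$ gives $(j\cdot(b,y))\cdot(c,z)=j\cdot(c,z)$, and we have seen that $j\cdot(a,x)=j$. Thus, as $(a,x)$ varies, the sets of indices of $N_a$ marked by $x$ are all identified with one set $J$. We take $J$ empty if every $X_a$ is empty.

For $p\in J$, the same cancellations give (U) and (6) for $F^p$. Its objects are the pairs $(a,x)$, with $X_{(a,x)}=X_a$.

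**5. Conclusion.** Cases 3 and 4 show that $F_{bc}(u,\gamma'',n)$ is guarded by $n$. So each $F^j$ with $j$ plain, and each $F^p$ with $p\in J$, is a contravariant system of smaller depth. Induction gives negative types $P_j$ and $P_p$. Put

$$P=\prod_{j\ \mathrm{plain}}(P_j\to R)\times\prod_{p\in J}(P_p\to K).$$

The indices of $P(R^{X_a})$ are the plain $j$ and the pairs $(p,x)$, which gives the relabellings. Under them,

$$F_{ab}(t,\gamma,n)_j(k)=n_j(P_j(t)\,k),\qquad F_{ab}(t,\gamma,n)_{(p,x)}(k)=t_x\bigl((n_{(p,y)}(P_p(t)\,k))_y\bigr).$$

This is $P(t)(n)$. ∎

### A.3 Proof of Lemma 5

Uniqueness is the injectivity of instantiation. For existence we use induction on the tree of $e$.

Fix an index of $N$, with atom $o$. Let $\Delta$ extend $\Gamma$ by the variable bound at that index, and let $d$ be the body. If $o=K$, then $d$ is a family $(d^x)_{x\in Z}$ of commands. The hypothesis at this index reads

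$$h_o\circ d\circ\Delta^-=d\circ\Delta^+ .$$

**1. $o\neq K$.** Write $d=w_i(e_1)$, where $w$ has the instance of $M$ as its type. The left side has head $w$. If $i$ came from an index of $M$ with atom $K$, the right side would have head $h$. So $i$ is an index of $M$ with atom $o$. Cancelling $w$ gives $M_i^+\circ e_1\circ\Delta^-=M_i^-\circ e_1\circ\Delta^+$, and the induction hypothesis applies to $e_1$.

**2. $o=K$.** Component $x$ of the left side has head $h_x$. For the right side to have that head, we need $d^x=w^x_{(i^x,x)}(e^x)$, where $i^x$ has atom $K$. Cancel $h$ and compare the children at $y$. This gives $w^y=w^x$ and $i^y=i^x$; call these $w$ and $i$, and let $M$ be the type of $w$ before instantiation. It also gives

$$M_i^+\circ e^y\circ\Delta^-=M_i^-\circ e^x\circ\Delta^+ .$$

Setting $h=\mathrm{id}$ shows $e^y=e^x$. By induction this common term is the instance of some $e'$. Then $d$ is the instance of $w_i(e')$. ∎

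### A.4 Fullness and Faithfulness in Theorem 6

Faithfulness follows from cancellation and the injectivity of instantiation at $R^2$. For fullness, let $\theta:G^\circ\to G'^\circ$ be a morphism of definable monads.

**1. The head of $\theta m$ is $m$.** At a summand $s$, the counit $\varepsilon'$ is a command with some head $k_i$. So $\mathsf{ret}'\,0$ and $\mathsf{ret}'\,1$ have the distinct heads $k_{(i,0)}$ and $k_{(i,1)}$. Since $\theta$ preserves return, $(\theta_2m)_s(k)$ cannot have head $k$.

For general $Y$, take $m:G^\circ2$ in $\theta_Y(m\gg f)=\theta_2m\gg(\theta_Y\circ f)$. The right side has head $m$, so $\theta_Y$ cannot have head $k$ either. Thus $\theta m=m\circ\omega(m)$.

**2. There is no other $m$.** Cancelling $m$ in the preservation of bind gives

$$f^\sharp\circ\omega(m\gg f)=\omega(m)\circ(\theta\circ f)^\sharp .$$

Put $m=\mathsf{ret}\,1$ and $f=[n_0,n_1]$, and compose with $\mathsf{ret}\,0$. With $e=\mathsf{ret}\,0\circ\omega(\mathsf{ret}\,1):G'^\circ2$, we obtain

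$$n_0\circ\omega(n_1)=e\gg[\theta n_0,\theta n_1]. \tag{8}$$

Taking $n_0=n_1=\mathsf{ret}\,0$ gives $\mathsf{ret}'\,0=e\gg[\mathsf{ret}'\,0,\mathsf{ret}'\,0]$. Binding both sides with $[n,n]$ gives $n=e\gg[n,n]$.

By Lemma 2(b), each component of $e\gg[n,n']$ is a projection. It is the first projection, because the left side of (8) has head $n_0$. So $n_0\circ\omega(n_1)=\theta n_0$, and $\omega$ does not depend on its argument.

**3. Descent.** We now have definable maps $\omega_X:G'(R^X)\to G(R^X)$. The morphism laws for $\theta$ become

$$\varepsilon\circ\omega_X=\varepsilon',\qquad f^\sharp\circ\omega_Y=\omega_X\circ(f\circ\omega_Y)^\sharp .$$

Taking $f=t\circ\varepsilon$ gives $G(t)\circ\omega_Y=\omega_X\circ G'(t)$. For nonempty $Z$, Lemma 5 therefore makes $\omega_Z$ the instance of a definable map $\omega^Z$. This map is a comonad morphism, since the required equations hold at $R^Z$.

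Given $X$, let $Z$ be the larger of $X$ and $2$, and choose $i_W,p_W$ as in Theorem 6. For $W\in\{X,2\}$, naturality shows that both $\omega_W$ and the instance of $\omega^Z$ at $R^W$ equal $G(p_W)\circ\omega_Z\circ G'(i_W)$. Hence $\omega^Z=\omega^2$, and $\theta=(\omega^2)^\circ$. ∎

### A.5 Proof of Lemma 9

Let $C$ be the type of the two terms. Choose a nonempty set $Q$ that admits an injection from every $B$ for which $\tau B$ occurs in $C$. Put $R=\tau Q$, which is nonempty. The maps

$$\iota(t)=\lambda p.\ t\gg p$$

form a monad morphism $\tau\to\mathrm{Cont}_R$.

This morphism is injective at each such $B$. Indeed, let $j:B\to Q$ be injective and suppose $\tau B$ is nonempty. Choose $q:Q\to\tau B$ with $q\circ j=\mathsf{ret}$. Then $\iota(t)(\mathsf{ret}\circ j)\gg q=t$.

Define a logical relation $\sim$ between the interpretations at $\mathrm{Cont}_R$ and at $\tau$. It is equality at $A$ types, it is given by $\iota(t)\sim t$ at $\tau B$, and it extends as usual to products and arrows. Since $\iota$ is a monad morphism, induction on terms shows that the two denotations of a closed term are related.

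At every type occurring in $C$, the relation is a partial surjection from left to right. This is clear at $A$ types, at $\tau B$ and at products. At an arrow, it is single-valued because it is surjective on the domain and single-valued on the codomain.

For surjectivity at an arrow, let $g$ be a function on the right. Send each $y$ with $y\sim x$ to some element related to $g(x)$; here $x$ is unique. Send every other $y$ to an arbitrary element. Such an element exists because $R$ is nonempty, so every $C$ type and every $\tau B$ is nonempty at $\mathrm{Cont}_R$.

The two terms have the same denotation on the left. By single-valuedness, they have the same denotation on the right. ∎
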